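# A Universally Optimal Mechanism and Exact Error Exponents for Fixed-Budget Best Arm Identification under Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

In fixed-budget best arm identification under pure $\epsilon$-differential privacy, the attainable decay rates of the error probability have been unknown even for Bernoulli arms. We determine them, and we show that one privacy mechanism is asymptotically optimal for this task and for all others at once.

The mechanism, Pri-Urn, turns real rewards into $\epsilon$-private synthetic rewards. Suppose that the $K$ arms are Bernoulli or categorical, with probabilities bounded away from zero. Then every $\epsilon$-private policy run on the synthetic rewards gives every event, however rare, its original probability up to a factor $1+o(1)$. For any fixed $\gamma>0$ and for $\epsilon\le1$, the budget grows from $T$ to $(1+\gamma)T+\tilde O(K/\epsilon^2)$, and the scale $K/\epsilon^2$ is necessary. In arbitrary dominated reward models, the mechanism preserves all error exponents.

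In those models, an instance-dependent exponent of the unconditional error probability is attainable exactly when the learner wins a deterministic elimination game. Consequences include exactly minimax policies, admissible policies, and a sharp condition under which privacy costs nothing. We also find the optimal decay rate of the exact Bayesian posterior error.

## 1 Introduction

A bandit experiment samples $K$ arms one at a time and lets earlier outcomes guide later choices. In fixed-budget best arm identification (BAI), the experiment ends after $T$ samples with a guess of the arm of largest mean [Audibert et al., 2010]. A good policy errs with exponentially small probability. Its exponent depends on the instance, and raising it on one instance can lower it on another. The basic object is therefore the set of exponent functions that policies can attain.

When rewards are medical outcomes or user responses, the experiment should also be differentially private (DP). The arms pulled depend on earlier rewards, so the usual requirement covers them as well as the recommendation.

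Chen, Bian, Wu and Tan [2026] ask for the optimal exponent under this requirement and propose a benchmark $\tau^*$ for Bernoulli arms. Their lower bound applies to policies whose limiting allocation is the same on all instances. Their upper bound controls a Gibbs probability conditional on the history. As they point out, these bounds do not characterize the unconditional error. They also leave open general rewards, the exact posterior, and finite budgets.

We approach the problem through a broader question. Does the choice of privacy mechanism have to depend on the task? Once $T\gg K/\epsilon^2$, up to logarithms, it does not. One fixed source of private synthetic rewards reproduces the behavior of every private policy, including its exponentially rare failures.

**Contributions.** First, we construct this source, prove a finite-budget multiplicative guarantee for it, and show that the threshold $K/\epsilon^2$ is necessary (Theorem 5.2 and Proposition 5.3). Second, we characterize the attainable unconditional exponents for all $K$, all $\epsilon$ and all dominated reward models, with no regularity assumption on the policy (Theorems 4.1 and 6.1). The set is the same whether the whole transcript or only the recommendation is protected. Third, we obtain minimax and admissible policies, and we transfer every non-private exponent guarantee to the private setting at an explicit cost when likelihood ratios are bounded (Corollaries 6.2 and 6.3). Finally, for finitely many reward values, we give matching bounds on every instance for the exact posterior error (Theorem 6.4).

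## 2 Related Work

**Fixed-budget error exponents.** Without privacy, no policy matches the best static allocation on every instance in general [Degenne, 2023; Goldberger, 2026]. Komiyama et al. [2022] express the minimax exponent for Bernoulli and Gaussian arms as a limit of batched games. Their work is the closest precedent for Theorems 4.1 and 6.1, and we borrow their device of keeping one spare batch per arm. Related games appear in feedback coding [Berlekamp, 1964] and in active testing of finitely many hypotheses [Vijayan, 2025]. Our notion of admissibility is that of Imbens et al. [2025].

**Private transportation geometry.** Chen et al. [2024] give order-wise bounds for private fixed-budget linear BAI. The divergence $d_\epsilon$ below comes from work on Bernoulli regret [Azize et al., 2025]. Jourdan and Azize [2025] use it to determine the asymptotic fixed-confidence complexity up to a constant. Its dual involves the clipped likelihood ratio of Huber [1965], which also underlies optimal private simple tests [Canonne et al., 2019].

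**Universal mechanisms and private sampling.** The geometric mechanism is optimal for a single count under all priors and monotone losses [Ghosh et al., 2012]. No exactly universal mechanism exists for histograms [Brenner and Nissim, 2014]. We obtain universality by using i.i.d. data and slightly more samples. Asymptotically efficient private estimators [Smith, 2011] and private samplers [Raskhodnikova et al., 2021; Cheu and Nayak, 2025] have additive guarantees, which do not control exponentially rare events. Our construction uses three known ideas: subsampling is approximately private when no value is rare [Chaudhuri and Mishra, 2006], subsampling amplifies privacy [Balle et al., 2018], and noise can be shaped by the sensitivity norm [Hardt and Talwar, 2010].

## 3 Problem Setting

Rewards lie in a Borel set $\mathcal X\subseteq\mathbb R$. An instance is a tuple $\nu=(\nu_1,\dots,\nu_K)$ of distributions on $\mathcal X$. A *model* $\mathcal M$ is a set of instances, each with a unique best arm $a(\nu)$, on which $a(\cdot)$ is not constant. We assume that all arm distributions in $\mathcal M$ have densities with respect to one probability measure $\rho$. This covers Bernoulli arms, Gaussian arms, all densities on $[0,1]$, and any structural constraint across arms.

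**Differential privacy.** We use the reward table of Chen et al. [2024, 2026]. Its entry $(a,t)$ is the reward of the $t$-th pull of arm $a$. Under $\nu$ the entries are independent, with law $\nu_a$ in row $a$. We may append columns that are never read. Two tables are neighbors if they differ in one entry.

**Definition 3.1.** A function $\varphi\ge0$ on tables is *$\epsilon$-stable* if $\varphi(x)\le e^\epsilon\varphi(x')$ for all neighbors $x,x'$. A policy with output $O$ is *$\epsilon$-DP* if $x\mapsto\mathbb P(O\in E\mid x)$ is $\epsilon$-stable for every event $E$. It is *transcript-private* if, in addition, $O$ includes the sequence of arms pulled.

**Attainable exponents.** For a family $\pi=(\pi_T)$, where $\pi_T$ makes at most $T$ pulls, put
$$e_\pi(\nu)=\liminf_{T\to\infty}-\frac1T\log\mathbb P_\nu\big(A_{\rm out}\ne a(\nu)\big).$$
The family *attains* $h:\mathcal M\to[0,\infty)$ if $e_\pi\ge h$ on $\mathcal M$. Let $\mathcal A_\epsilon$ be the set of functions attained by transcript-private families. Let $\mathcal A_\infty$ be the set attained with no privacy constraint. Unless stated otherwise, $0<\epsilon<\infty$.

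## 4 Lower Bound

For distributions $Q,P$ on $\mathcal X$, define
$$d_\epsilon(Q,P)=\inf_R\big\{\epsilon\,\mathrm{TV}(Q,R)+\mathrm{KL}(R\|P)\big\},\qquad d_\infty(Q,P)=\mathrm{KL}(Q\|P).$$

**The elimination game.** Fix a finite set $F\subseteq\mathcal M$. Each $\nu\in F$ holds a credit $x_\nu$ and is *alive* while $x_\nu>0$. In one move the learner names an arm $a$, an opponent names any distribution $Q$ on $\mathcal X$, and each credit $x_\nu$ falls by $d_\epsilon(Q,\nu_a)$. The game is over when no two alive instances have different best arms.

Let $L_F(x)\in\{0,1,\dots,\infty\}$ be the least number of moves in which the learner can force the end. It is zero if the game is over, and otherwise
$$L_F(x)=1+\min_a\sup_Q L_F\big((x_\nu-d_\epsilon(Q,\nu_a))_{\nu\in F}\big).$$
The *cost* of an exponent function $h$ is
$$V_\epsilon(h)=\sup_{F\text{ finite}}\ \limsup_{m\to\infty}\frac{L_F(mh)}{m}.$$
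Here $m$ is real, so $V_\epsilon(ch)=cV_\epsilon(h)$ for $c>0$.

**Theorem 4.1 (Lower Bound).** Let $\epsilon\in(0,\infty]$. Suppose that $h$ is attained by a family whose recommendations are $\epsilon$-DP. Then $L_F(mh)\le m+K$ for all finite $F\subseteq\mathcal M$ and all $m>0$. In particular, $V_\epsilon(h)\le1$.

The proof is in Appendix B.

**Discussion of Theorem 4.1.** The sampling rule is arbitrary. It need not converge, and it need not be private. By comparison, the benchmark
$$\tau^*(\nu)=\max_w\inf_{\lambda\in\mathrm{Alt}(\nu)}\sum_a w_a\,d_\epsilon(\lambda_a,\nu_a),\qquad \mathrm{Alt}(\nu)=\{\lambda\in\mathcal M:a(\lambda)\ne a(\nu)\},$$
restricts the learner to fixed proportions $w$ and the opponent to one alternative instance. In our game both players adapt, and the opponent may leave the model.

## 5 Pri-Urn: A Methodology Matching the Lower Bound

Pri-Urn sits between the arms and an arbitrary policy. It converts blocks of $N$ real rewards into blocks of $n<N$ synthetic rewards. We first suppose that $\mathcal X$ has $k$ elements.

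**Noisy histograms.** For $z\in\mathbb Z^k$ write $\|z\|=\frac12\sum_v|z_v|$. Given a histogram $S$, the random histogram $\mathrm{Noise}_\alpha(S)$ is formed in two steps.

1. Add $Z\in\mathbb Z^k$ with $\sum_vZ_v=0$, drawn with probability proportional to $e^{-\alpha\|Z\|}$.
2. While some coordinate is negative, move one unit from the first positive coordinate to the first negative one.

**Parameters.** Set
$$u=1-\frac nN,\qquad g=\frac{u(1-e^{-\epsilon})}3,\qquad W=\Big(1+\frac4g\Big)^k.$$
Take an integer $j$ with $e^{gj}\ge W/g$, and put $\kappa=32je^\epsilon/(gu)$. Define $\omega(S)\in(0,1)$ by
$$\frac{\omega(S)}{1-\omega(S)}=\exp\Big(g\min\big\{j,\ \min_vS_v-\kappa-j\big\}\Big).\tag{1}$$

> **Algorithm 1 (Pri-Urn).** Keep a queue of synthetic rewards for each arm. When the policy requests arm $a$, give it the next item in that queue. If the queue is empty, refill it first:
>
> 1. Pull arm $a$ a further $N$ times, and let $S$ be the histogram of these rewards.
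> 2. With probability $\omega(S)$ set $\tilde S=S$. Otherwise set $\tilde S=\mathrm{Noise}_{\epsilon-2g}(S)$.
> 3. Draw $n$ items without replacement from an urn with composition $\tilde S$, and enqueue them in the order drawn. Discard $S$ and $\tilde S$.

**General rewards.** For infinite $\mathcal X$, fix a partition into $k$ cells and apply the algorithm to cell labels. Replace each synthetic label $c$ by an independent draw from $\rho(\cdot\mid c)$. If $\rho(c)=0$, use any fixed distribution on $c$.

**Theorem 5.1 (Differential Privacy).** Run any policy behind Pri-Urn. The real pulls, the synthetic rewards and the policy's output are jointly $\epsilon$-DP.

A policy with budget $T$ causes at most $T/n+K$ refills. The real budget is therefore $T'\le(N/n)T+KN$. Write $\mathbb P_\nu^\pi$ for the law of the output of $\pi$ on real rewards, and $\tilde{\mathbb P}_\nu^\pi$ for its law behind Pri-Urn.

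**Theorem 5.2 (Universality).**

(a) Let $|\mathcal X|=k$, let $\gamma,\eta,p\in(0,1]$, and put $\bar\epsilon=\min\{\epsilon,1\}$. The parameters can be chosen so that
$$T'\le(1+\gamma)T+C\,\frac{Ke^{2\epsilon}}{p\gamma^3\bar\epsilon^2}\Big(k\log\frac2{\gamma\bar\epsilon}+\log\frac{KT}\eta\Big),$$
with $C$ an absolute constant, and so that
$$e^{-\eta}\,\mathbb P_\nu^\pi(E)\le\tilde{\mathbb P}_\nu^\pi(E)\le e^{\eta}\,\mathbb P_\nu^\pi(E).\tag{2}$$
This holds for every $\epsilon$-DP policy $\pi$ with budget $T$, every event $E$, and every instance with $\min_{a,v}\nu_a(v)\ge p$.

(b) Let $\mathcal X$ be arbitrary, and fix $K,\epsilon,\rho$. The parameters can be chosen as functions of $T$ so that $T'=T+o(T)$ and the following holds. For every instance dominated by $\rho$, inequality (2) is true with $\eta=o(T)$, uniformly over $\epsilon$-DP policies and events.

Theorem 5.2 mentions no task or loss function. Under (a), the expectation of every nonnegative function of the output is preserved up to $e^{\pm\eta}$. Two further consequences are immediate.

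- A policy that protects only its recommendation becomes transcript-private, with essentially unchanged error probabilities.
- Any number of $\epsilon$-DP analyses can share the same synthetic rewards at total privacy cost $\epsilon$, and each one satisfies (2).

The scale $K/\epsilon^2$ cannot be improved. Call a *front end* any procedure that sees only a policy's requests and answers them with synthetic rewards, such that its pulls and answers are jointly $\epsilon$-DP.

**Proposition 5.3.** Let $\mathcal X=\{0,1\}$ and $\epsilon\le1$, and let $T\ge\max\{784K,\epsilon^{-2}\}$ be a multiple of $K$. Suppose that a front end with $T'$ real pulls satisfies (2), with $\eta=\log2$, for all $\epsilon$-DP policies with budget $T$ and all means in $[1/4,3/4]$. Then
$$T'\ge\frac{\sqrt{KT}}{224\,\epsilon}.$$
In particular, $T'=O(T)$ requires $T=\Omega(K/\epsilon^2)$.

The proofs are in Appendices D and E.

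**Novelty of the mechanism.** On typical data, Pri-Urn almost always releases a subsample with no noise. Subsampling violates pure privacy only on extreme outputs. The usual repair is to mix in a uniformly random output, but this puts a floor under error probabilities. We mix in noise centered at the data, with a rate $\epsilon-2g$ that lies in a narrow window. The rate is below $\epsilon$, so the noisy branch dominates wherever subsampling would violate privacy. It is above $\epsilon-3g$, the privacy level of an $\epsilon$-DP analysis after subsampling, so no such analysis can exploit the added tail.

## 6 Upper Bound

**Theorem 6.1 (Upper Bound).** If $V_\epsilon(h)\le1$, then $h$ is attained by a transcript-private family that sees rewards only through Pri-Urn. Together with Theorem 4.1, this gives
$$\mathcal A_\epsilon=\{h:V_\epsilon(h)\le1\}.$$

Both theorems use $a(\nu)$ only as a label. They therefore hold for any identification task with finitely many answers and one correct answer per instance.

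**Corollary 6.2 (Optimal policies).**

(a) For every positive benchmark $h$, the maximum of $\inf_\nu e_\pi(\nu)/h(\nu)$ over transcript-private families exists and equals $1/V_\epsilon(h)$.

(b) Every private family with positive exponent on all instances is weakly dominated by an admissible one. Admissible means that no private family is at least as good everywhere and better somewhere.

(c) If $\mathcal M$ is finite, then $L_{\mathcal M}(mh)-K\le mV_\epsilon(h)\le L_{\mathcal M}(mh)$ for every $m>0$.

Taking $h=\tau^*$ in (a) gives the best possible uniform guarantee relative to the benchmark of Chen et al. [2026].

**Comparison with non-private guarantees.** The game lets us compare all private policies with all non-private ones.

**Corollary 6.3 (Price of privacy).** Suppose that, for all arms $a$ and all $\nu,\lambda\in\mathcal M$, the laws $\nu_a,\lambda_a$ are equivalent and $\log(d\nu_a/d\lambda_a)$ takes values in an interval of length at most $D$. Then
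$$h\in\mathcal A_\infty\quad\Longrightarrow\quad\min\{1,\epsilon/D\}\,h\in\mathcal A_\epsilon.$$
For the model of all Bernoulli instances with means in an interval $I\subseteq(0,1)$, we have $\mathcal A_\epsilon=\mathcal A_\infty$ if and only if $I$ has length at most $\epsilon$ on the log-odds scale.

For example, with $\epsilon=1$ and means in $[0.38,0.62]$, or in $[0.01,0.026]$, every non-private exponent function is privately attainable.

**Conditional error guarantees.** We next replace the Gibbs distribution of Chen et al. [2026] by the exact posterior given the public output. Define
$$\Gamma_\epsilon(\nu)=\max_w\inf_{\lambda\in\mathrm{Alt}(\nu)}\sum_aw_a\,d_\epsilon(\nu_a,\lambda_a).$$

**Theorem 6.4 (Exact posterior).** Let $\mathcal X$ be finite, and let $\Pi$ be a prior with full support on $\mathcal M$. For every transcript-private family with discrete output $O$, every $\nu\in\mathcal M$ and every $\zeta>0$,
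$$\mathbb P_\nu\Big(-\tfrac1T\log\Pi(\mathrm{Alt}(\nu)\mid O)\le\Gamma_\epsilon(\nu)+\zeta\Big)\to1.$$
There is one such family, independent of $\nu$ and $\Pi$, for which this rate converges in probability to $\Gamma_\epsilon(\nu)$ on every instance.

This is a private counterpart of the posterior rate of Russo [2020]. The true instance is the first argument of $d_\epsilon$, as in Jourdan and Azize [2025], whereas it is the second argument in $\tau^*$.

**Proof sketch.** On a finite set of instances, the learner plays the game and treats each noisy histogram as the opponent's move. A sequence of moves has probability exponentially small in the credit that the true instance loses. An error requires that credit to run out. To pass to the whole model, we use the fact that the exponent of a private policy is Lipschitz in total variation. It then suffices to serve a countable dense set of instances. Appendices F and G give the proofs for this section.

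## 7 Conclusion

Beyond a budget of order $K/\epsilon^2$, up to logarithms, a private experiment with categorical arms can be designed on one fixed source of synthetic rewards. In every dominated model, the attainable error exponents are those allowed by the elimination game.

The characterization is exact, but it is a game value and not a closed form. We do not claim that the optimal policies are computationally efficient. The equivalence between protecting the recommendation and protecting the transcript concerns the pull-indexed table of Section 3. When privacy is defined per participant, hiding the assignments can help [arXiv:2612.44592], and the exponents in that model are not settled here.

## Appendix A. Properties of the Privacy-Aware Divergence

We write $Pf=\int f\,dP$. The first lemma is a form of the stochastic group privacy of Karwa and Vadhan [2018].

**Lemma A.1.** Let $\varphi$ be an $\epsilon$-stable function of independent entries. Changing the law of one entry from $P$ to $P'$ changes $\mathbb E\varphi$ by a factor of at most $\exp((e^\epsilon-1)\mathrm{TV}(P,P'))$.

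*Proof.* Integrating out the other entries leaves a function $f$ with $\sup f\le e^\epsilon\inf f$. Hence $|Pf-P'f|\le\mathrm{TV}(P,P')(e^\epsilon-1)\inf f$. Finally, $\inf f\le\min\{Pf,P'f\}$. ∎

**Lemma A.2.** We have $d_\epsilon(Q,P)=\max_f\{Qf-\log Pe^f\}$, over measurable $f$ with $\sup f-\inf f\le\epsilon$. Consequently $0\le d_\epsilon\le\epsilon$, and
$$|d_\epsilon(Q,P)-d_\epsilon(Q',P')|\le\epsilon\,\mathrm{TV}(Q,Q')+(e^\epsilon-1)\mathrm{TV}(P,P').$$

*Proof.* For any such $f$ and any $R$, we have $Qf-Rf\le\epsilon\,\mathrm{TV}(Q,R)$ and $Rf-\log Pe^f\le\mathrm{KL}(R\|P)$. This proves one inequality.

For the other, let $q,p$ be densities of $Q,P$ with respect to $Q+P$. Put $r=\min\{\max\{q,cp\},ce^\epsilon p\}$. By continuity, some $c\in[e^{-\epsilon},1]$ makes $r$ the density of a distribution $R$. Let $f=\log(r/(cp))$ where $p>0$, and $f=\epsilon$ elsewhere. Then $f\in[0,\epsilon]$, with $f=\epsilon$ on $\{q>r\}$ and $f=0$ on $\{q<r\}$. Also $Pe^f=1/c$. Both inequalities above are therefore equalities.

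The remaining claims follow from the formula and from Lemma A.1 applied to $e^f$. ∎

The next lemma uses the intermediate-law coupling of Jourdan and Azize [2025] and Chen et al. [2026].

**Lemma A.3.** Let $\epsilon\in(0,\infty]$. Fix an instance $\nu$ and finitely many triples $(a_i,t_i,Q_i)$ with $t_i>0$. For each $T$ choose disjoint sets of entries, the $i$-th consisting of $t_iT+O(1)$ entries of row $a_i$. Let $X$ have independent entries, with law $Q_i$ on the $i$-th set and the laws of $\nu$ elsewhere.

Let $\varphi_T$ be $[0,1]$-valued, and $\epsilon$-stable if $\epsilon<\infty$. Suppose that $\mathbb E\varphi_T(X)\ge c>0$ along a subsequence. Then, for every $D>\sum_it_id_\epsilon(Q_i,\nu_{a_i})$, we have $\mathbb E_\nu\varphi_T\ge e^{-TD}$ for all large $T$ in that subsequence.

*Proof.* Choose $R_i$ with
$$D_0:=\sum_it_i\big[\epsilon\,\mathrm{TV}(Q_i,R_i)+\mathrm{KL}(R_i\|\nu_{a_i})\big]<D.$$
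If $\epsilon=\infty$, take $R_i=Q_i$ and read $\infty\cdot0$ as $0$.

Form $Y$ from $X$ by giving the entries of the $i$-th set law $R_i$, using independent maximal couplings. Let $M$ count the entries that change. Let $\Lambda$ be the sum of $\log(dR_i/d\nu_{a_i})$ over the entries of $Y$ in these sets. By the law of large numbers, $(\epsilon M+\Lambda)/T\to D_0$ in probability. For $D_1\in(D_0,D)$,
$$\mathbb E_\nu\varphi_T\ge\mathbb E[\varphi_T(Y)e^{-\Lambda}]\ge\mathbb E[\varphi_T(X)e^{-\epsilon M-\Lambda}]\ge e^{-TD_1}(c-o(1)).\qquad∎$$

## Appendix B. Proof of Lower Bound

Suppose that $L_F(mh)>m+K$, and put $B=\lfloor m+K\rfloor$. By backward induction, the opponent has a deterministic strategy under which the game is not over after any $B$ or fewer moves.

Cut each row of the table into blocks of $n=\lceil T/m\rceil$ entries. Run $\pi_T$ while filling the table as follows. When the policy first reads a new block of row $a$, treat this as the move $a$ in the game. Fill the block with i.i.d. draws from the opponent's answer. The policy opens at most $T/n+K$ blocks, hence at most $B$.

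The sequence of moves and the recommendation range over a finite set that does not depend on $T$. So some sequence $(a_1,\dots,a_\ell)$ and some recommendation $o$ occur together with probability at least $c>0$, for infinitely many $T$. Let $Q_1,\dots,Q_\ell$ be the opponent's answers to this sequence. The game is not over after these moves, so some $\nu\in F$ has $a(\nu)\ne o$ and
$$\frac1m\sum_{i\le\ell}d_\epsilon(Q_i,\nu_{a_i})<h(\nu).\tag{3}$$

Now fill a table $X$ in advance. Use $Q_i$ on the block opened by move $i$, and the laws of $\nu$ everywhere else. A run with this sequence of moves reads only those $\ell$ blocks. The sequence and the recommendation therefore have the same joint probability as before, and $\mathbb P(A_{\rm out}=o)\ge c$ on $X$.

Apply Lemma A.3 to $\varphi_T(x)=\mathbb P(A_{\rm out}=o\mid x)$, with $t_i=1/m$ and $D$ strictly between the two sides of (3). It gives $e_\pi(\nu)\le D<h(\nu)$, a contradiction. ∎

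## Appendix C. Noisy Histograms

**Lemma C.1.** Let $0<g\le\alpha$, put $W=(1+4/g)^k$, and let $\tilde S=\mathrm{Noise}_\alpha(S)$.

(a) If $\|S-S'\|\le1$, the output probabilities on $S$ and $S'$ are within a factor $e^\alpha$.

(b) $\mathbb P(\tilde S=S')\ge e^{-\alpha\|S-S'\|}/W$ for every histogram $S'$ of the same size.

(c) $\mathbb Ee^{(\alpha-g)\|\tilde S-S\|}\le W$.

(d) If $S$ is the histogram of $n\ge1/\epsilon$ i.i.d. draws from $P$, then
$$\mathbb P(\mathrm{Noise}_\epsilon(S)=nQ)\le e\,(1+4n)^{2k}e^{-nd_\epsilon(Q,P)}.$$

*Proof.* Part (a) follows from the triangle inequality and post-processing. Next,
$$\sum_ze^{-g\|z\|}\le\Big(\sum_{i\in\mathbb Z}e^{-g|i|/2}\Big)^k\le W,$$
so the normalizing constant of $Z$ lies in $[1,W]$. This gives (b).

Each repair step moves a negative coordinate one unit closer to $S$ and moves one other coordinate by one unit. Hence $\|\tilde S-S\|\le\|Z\|$, which gives (c).

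For (d), use (c) with $\alpha=\epsilon$ and $g=1/n$. It gives
$$\mathbb P(\tilde S=nQ\mid S=nR)\le e(1+4n)^ke^{-n\epsilon\mathrm{TV}(Q,R)}.$$
Multiply by $\mathbb P(S=nR)\le e^{-n\mathrm{KL}(R\|P)}$, and sum over the at most $(n+1)^k$ values of $R$. ∎

## Appendix D. Differential Privacy Analysis of Pri-Urn

Imagine converting the first $\lceil T/n\rceil$ blocks of every row in advance. Each real entry affects one synthetic block, and everything released is a post-processing of these blocks. Given its histogram, a synthetic block is in uniformly random order. It therefore suffices to prove privacy for the histogram $s$ of one synthetic block.

Put $\alpha=\epsilon-2g$. Since $3g\le\epsilon$, we have $\alpha\ge g$. Let
$$H(s\mid S)=\binom Nn^{-1}\prod_v\binom{S_v}{s_v},\qquad\tilde H(s\mid S)=\mathbb E\,H\big(s\mid\mathrm{Noise}_\alpha(S)\big).$$
The probability of $s$ is $\omega H+(1-\omega)\tilde H$. Fix neighbors $S$ and $S'=S-\mathbf 1_x+\mathbf 1_y$, where $x\ne y$.

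By (1), both $\omega$ and $1-\omega$ change by a factor of at most $e^g$ between $S$ and $S'$. The term $(1-\omega)\tilde H$ thus changes by a factor of at most $e^{\epsilon-g}$. If $H(s\mid S)\le e^{\epsilon-g}H(s\mid S')$, the privacy inequality holds term by term. Assume instead that
$$H(s\mid S')<e^{-(\epsilon-g)}H(s\mid S).\tag{4}$$
We claim that
$$\omega(S)H(s\mid S)\le g\,(1-\omega(S))\tilde H(s\mid S).\tag{5}$$
This finishes the proof, because the probability of $s$ on $S$ is then at most
$$(1+g)(1-\omega(S))\tilde H(s\mid S)\le e^\epsilon(1-\omega(S'))\tilde H(s\mid S').$$

**Case 1: $\min_vS_v<\kappa$.** The odds in (1) are at most $e^{-gj}\le g/W$. Lemma C.1(b) gives $\tilde H(s\mid S)\ge H(s\mid S)/W$. Together these give (5).

**Case 2: $\min_vS_v\ge\kappa$.** By (4), $H(s\mid S)>0$, so $s\le S$. Let $u_v=(S_v-s_v)/S_v$ be the fraction of symbol $v$ left in the urn. These fractions have weighted average $u$, so the largest one, $u_z$, is at least $u$. Put
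$$\theta=\frac{4j}\kappa=\frac{gue^{-\epsilon}}8.$$
Since $1/S_y\le\theta$,
$$\frac{H(s\mid S')}{H(s\mid S)}=u_x\cdot\frac{S_y+1}{S_y+1-s_y}\ge\frac{u_x}{u_z+\theta}.$$
Combining this with (4) gives
$$u_x+\theta\le e^{-(\epsilon-g)}u_z+2\theta\le e^{-(\epsilon-g)}u_z(1+g/4).$$
Also $u_z-\theta\ge u_z(1-g/8)\ge u_ze^{-g/4}$. Therefore
$$\frac{u_z-\theta}{u_x+\theta}\ge e^{\epsilon-3g/2}>1,\tag{6}$$
and in particular $z\ne x$.

Consider $S^{(i)}=S+i(\mathbf 1_x-\mathbf 1_z)$ for $0\le i\le4j$. These are valid histograms, since $S_z-s_z\ge\theta\kappa=4j$. For $i<4j$,
$$\frac{H(s\mid S^{(i+1)})}{H(s\mid S^{(i)})}=\frac{S_x+i+1}{S_x+i+1-s_x}\cdot\frac{S_z-i-s_z}{S_z-i}\ge\frac{u_z-\theta}{u_x+\theta}.$$
By (6) and Lemma C.1(b),
$$\tilde H(s\mid S)\ge\frac{e^{-4j\alpha}}W\,H(s\mid S^{(4j)})\ge\frac{e^{2gj}}W\,H(s\mid S)\ge\frac{e^{gj}}g\,H(s\mid S).$$
The odds in (1) are at most $e^{gj}$, so (5) holds. ∎

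## Appendix E. Proof of Universality

**Lemma E.1.** Let $\varphi$ be $\epsilon$-stable on $\mathcal X^n$ and not identically zero. Let $X$ consist of $n$ i.i.d. draws from $P$. Let $\tilde X$ be the synthetic block made from $N$ such draws. Then
$$W^{-1}\le\frac{\mathbb E\varphi(\tilde X)}{\mathbb E\varphi(X)}\le W.$$
If also $\min_vP(v)\ge p$ and $N\ge4\kappa e^\epsilon/p$, this ratio is within $\beta=(k+1)We^{-gj}$ of one.

*Proof.* Let $G(S)$ be the mean of $\varphi$ over $n$ draws without replacement from the urn $S$. A subsample of an i.i.d. sample is i.i.d., so $\mathbb EG(S)=\mathbb E\varphi(X)$.

Suppose that urns $S,S'$ differ in one ball. Let $G_0$ be their common mean given that this ball is not drawn. Let $G_1,G_1'$ be their means given that it is drawn. Then $G_1\le e^\epsilon G_1'$. Swapping the ball for a uniformly chosen undrawn ball also gives $G_1\le e^\epsilon G_0$. Hence
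$$G(S)-G(S')=(1-u)(G_1-G_1')\le(1-u)(e^\epsilon-1)\min\{G_0,G_1'\}.$$
The minimum is at most $G(S')$, so
$$G(S)\le e^\epsilon(1-3g)\,G(S')\le e^{\alpha-g}G(S'),\qquad\alpha=\epsilon-2g.$$

By Lemma C.1(b,c), the function $\tilde G(S)=\mathbb EG(\mathrm{Noise}_\alpha(S))$ lies between $G(S)/W$ and $WG(S)$. Since $\mathbb E\varphi(\tilde X)=\mathbb E[\omega G+(1-\omega)\tilde G]$, the first claim follows. We also obtain
$$\Big|\frac{\mathbb E\varphi(\tilde X)}{\mathbb E\varphi(X)}-1\Big|\le W\,\mathbb E^*[1-\omega(S)],$$
where $\mathbb E^*$ refers to the law of the real block reweighted in proportion to $G(S)$.

Under this law, each entry equals $v$ with probability at least $e^{-\epsilon}p$, conditionally on all the other entries. Thus $S_v$ stochastically dominates a binomial variable with mean at least $4\kappa$. Chernoff's bound gives $\mathbb P^*(S_v<2\kappa)\le e^{-\kappa/2}\le e^{-gj}$. If all counts are at least $2\kappa\ge\kappa+2j$, then $1-\omega\le e^{-gj}$ by (1). Hence $\mathbb E^*[1-\omega]\le(k+1)e^{-gj}$. ∎

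**Proof of Theorem 5.2(a).** The function $\varphi(x)=\mathbb P(O\in E\mid x)$ is $\epsilon$-stable. Replace the $K\lceil T/n\rceil\le KT$ blocks of its argument by synthetic blocks, one at a time. Blocks are independent, and integrating out all but one preserves stability. So Lemma E.1 applies to each replacement, and (2) follows once $\beta\le\eta/(2KT)$.

Take $r=\lceil1/\gamma\rceil$ and $u=1/(r+1)$, which fixes $g$ and $W$. Take
$$j=\Big\lceil\frac1g\log\frac{2(k+1)KTW}{g\eta}\Big\rceil.$$
Let $N$ be the least multiple of $r+1$ that is at least $4\kappa e^\epsilon/p$, and let $n=(1-u)N$. All requirements on the parameters hold, and $N/n\le1+\gamma$. Moreover $u\ge\gamma/3$, $g\ge\gamma\bar\epsilon/18$ and $N=O(je^{2\epsilon}/(gup))$. Substituting into $T'\le(N/n)T+KN$ gives the stated budget.

**Proof of Theorem 5.2(b).** Take $n=\lceil\sqrt T\rceil$, $N=n+1$ and the least allowed $j$. Then $T'=T+O(K\sqrt T)$. Use refining partitions $\mathcal P_T$ that generate the Borel sets and have $O(\log T)$ cells. For a partition $\mathcal P$, put
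$$\nu_a^{\mathcal P}=\sum_{c\in\mathcal P}\nu_a(c)\,\rho(\cdot\mid c).$$
Martingale convergence in $L^1(\rho)$ gives $\mathrm{TV}(\nu_a^{\mathcal P_T},\nu_a)\to0$.

Averaging $\varphi$ over the draws within cells gives a stable function of the cell labels. Its mean on real labels is $\mathbb E_{\nu^{\mathcal P_T}}\varphi$. The first claim of Lemma E.1 and Lemma A.1 now give (2) with
$$\eta=K\lceil T/n\rceil\log W+KT(e^\epsilon-1)\max_a\mathrm{TV}(\nu_a^{\mathcal P_T},\nu_a).$$
Since $\log W=O(\log^2T)$, this is $o(T)$. ∎

**Proof of Proposition 5.3.** Put $n=T/K$. For $\sigma\in\{\pm1\}^K$, consider the policy that requests each arm $n$ times in a fixed order. It releases $\langle\sigma,\hat\mu\rangle$ plus Laplace noise of scale $1/(\epsilon n)$, where $\hat\mu$ is the vector of sample means. This policy is $\epsilon$-DP. On real rewards with means $\mu$, its mean squared error for $\langle\sigma,\mu\rangle$ is at most
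$$\frac K{4n}+\frac2{\epsilon^2n^2}\le\frac{3K}n.$$
Behind the front end this error is at most doubled. The law of the synthetic $\hat\mu$ does not depend on $\sigma$, so averaging over $\sigma$ gives $\mathbb E\sum_a(\hat\mu_a-\mu_a)^2\le6K/n$.

Let $\Delta=7/\sqrt n\le1/4$. Draw $\mu$ uniformly from $\{\frac12\pm\Delta\}^K$, and draw an arm $a$ uniformly. Guess $\mu_a$ by rounding $\hat\mu_a$ to the nearer value. The guess is wrong with probability at most $6/49<1/8$. Arm $a$ receives more than $m=8T'/K$ real pulls with probability at most $1/8$. So, with probability at least $3/4$, the guess is right and arm $a$ has at most $m$ pulls.

For fixed $\mu$ and $a$, the probability of this event given the table is stable. It depends on row $a$ only through the first $\lfloor m\rfloor$ entries. By Lemma A.1, flipping $\mu_a$ reduces its probability by a factor of at most $e^{4\epsilon\Delta m}$. After the flip, the event implies a wrong guess. The flip preserves the law of $\mu$, so $\frac18\ge\frac34e^{-4\epsilon\Delta m}$. Hence $4\epsilon\Delta m\ge1$, which is the claim. ∎

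## Appendix F. Proof of Upper Bound

**Step 1: finitely many instances.** Fix $F$, $m$ and $\zeta>0$, with $L=L_F(mh)<\infty$. If $L=0$, a constant recommendation attains $h$ on $F$. For $L\ge1$ we build a transcript-private family with exponent at least $mh/L-\zeta$ on $F$.

As in Appendix E, choose a finite partition $\mathcal P$ with $(e^\epsilon-1)\mathrm{TV}(\nu_a^{\mathcal P},\nu_a)\le\zeta$ for all $\nu\in F$ and all $a$. Let $\bar\nu_a$ be the law of the cell label, and put $n=\lfloor T/L\rfloor$.

Follow an optimal strategy in the game. When it names arm $a$, pull that arm $n$ times and release $n\bar Q=\mathrm{Noise}_\epsilon(S)$, where $S$ is the histogram of cell labels. Take $Q=\sum_c\bar Q(c)\rho(\cdot\mid c)$ as the opponent's answer. At the end, recommend the common best arm of the alive instances, or any arm if none is alive. The histograms use disjoint fixed blocks of the table, so this policy is transcript-private.

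Spreading distributions over cells by $\rho(\cdot\mid c)$ preserves TV and KL. With Lemma A.2, this gives
$$d_\epsilon(Q,\nu_a)\le d_\epsilon(Q,\nu_a^{\mathcal P})+\zeta\le d_\epsilon(\bar Q,\bar\nu_a)+\zeta.$$
An error on $\nu\in F$ requires that $\nu$ is not alive at the end. In that case $\sum_id_\epsilon(\bar Q_i,\bar\nu_{a_i})\ge mh(\nu)-L\zeta$. By Lemma C.1(d), each such sequence of histograms has probability at most $\mathrm{poly}(n)\,e^{-n(mh(\nu)-L\zeta)}$. There are polynomially many sequences, which proves the claim.

**Step 2: the whole model.** Suppose that, for every finite $F$ and every $\zeta>0$, some transcript-private family has exponent at least $h-\zeta$ on $F$. We show that $h\in\mathcal A_\epsilon$.

The space $L^1(\rho)$ is separable, and hence so is the graph of $h$ over each set $\{\nu:a(\nu)=a\}$. There is therefore a sequence $\nu^1,\nu^2,\dots$ in $\mathcal M$ with the following property. For every $\nu\in\mathcal M$ and $\zeta>0$, some $i$ satisfies
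$$a(\nu^i)=a(\nu),\qquad\max_a\mathrm{TV}(\nu_a^i,\nu_a)\le\zeta,\qquad h(\nu^i)\ge h(\nu)-\zeta.$$

For each $i$, choose a family and a threshold $T_i$ such that the error is at most $e^{-T(h-1/i)}$ on $\nu^1,\dots,\nu^i$ whenever $T\ge T_i$. Take the $T_i$ strictly increasing, and use the $i$-th family for $T_i\le T<T_{i+1}$. The resulting family $\pi$ has $e_\pi(\nu^i)\ge h(\nu^i)$ for all $i$. For $\nu$ and $\nu^i$ as in the display, Lemma A.1 gives
$$e_\pi(\nu)\ge e_\pi(\nu^i)-K(e^\epsilon-1)\zeta\ge h(\nu)-\zeta-K(e^\epsilon-1)\zeta.$$
Let $\zeta\to0$.

**Step 3: conclusion.** If $V_\epsilon(h)\le1$, then for every $F$ and $\zeta$ some $m$ has $L_F(mh)\le(1+\zeta)m$. Steps 1 and 2 give a family attaining $h$. Given a real budget $T$, run its member with budget $T_0$ behind Pri-Urn, where $T_0$ is the largest budget that needs at most $T$ real pulls. By Theorem 5.2(b), $T_0/T\to1$ and the exponent is still at least $h$. ∎

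**Proof of Corollary 6.2.** Part (a) holds because $ch$ is attainable exactly when $cV_\epsilon(h)\le1$. Here $V_\epsilon(h)>0$, since each move lowers a credit by at most $\epsilon$.

For (b), note that any two tables give output probabilities within a factor $e^{\epsilon KT}$. A private family with positive exponent everywhere therefore has all exponents at most $K\epsilon$. Consider the attainable functions that lie above the given exponent function. The pointwise supremum of a chain of them satisfies the hypothesis of Step 2, so it is attainable. Zorn's lemma gives a maximal element, and any family attaining it is admissible.

For (c), put $L=L_{\mathcal M}(mh)$. If $1\le L<\infty$, Steps 1 and 2 show that $mh/L$ is attainable, so $mV_\epsilon(h)\le L$. The cases $L=0$ and $L=\infty$ are immediate. Conversely, $ch$ is attainable whenever $cV_\epsilon(h)\le1$. Theorem 4.1 then gives $L\le m/c+K$. Let $1/c$ decrease to $V_\epsilon(h)$. ∎

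**Proof of Corollary 6.3.** Put $c=\min\{1,\epsilon/D\}$. Fix a finite $F$, an arm, and an opponent's move $Q$. Let $P_1,\dots,P_M$ be the laws of that arm in $F$. Choose versions of $\ell_i=\log(dP_i/dP_1)$ whose pairwise differences have oscillation at most $D$ on all of $\mathcal X$.

For a probability vector $t$, let $R_t$ be the distribution whose density with respect to $P_1$ is proportional to $\exp(\sum_it_i\ell_i)$. Let $\psi_t$ be the logarithm of this density. Choose $t$ to maximize $Q\psi_t$, which gives the reverse information projection of $Q$ [Csiszár and Matúš, 2003]. Put $f_i=\psi_t-\ell_i$. The derivative of $Q\psi_t$ towards the $i$-th vertex is nonpositive, so
$$Qf_i\ge R_tf_i=\mathrm{KL}(R_t\|P_i).$$
The function $cf_i$ has oscillation at most $\epsilon$, and $P_ie^{cf_i}\le(P_ie^{f_i})^c=1$. Lemma A.2 gives
$$d_\epsilon(Q,P_i)\ge c\,\mathrm{KL}(R_t\|P_i)\qquad\text{for all }i.$$
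In the private game, the learner can therefore follow a strategy for the non-private game, reading each answer $Q$ as $R_t$. This shows that $V_\epsilon(ch)\le V_\infty(h)$. If $h\in\mathcal A_\infty$, then $V_\infty(h)\le1$ by Theorem 4.1, and Theorem 6.1 gives $ch\in\mathcal A_\epsilon$.

For Bernoulli means in $I$, we may take $D$ to be the log-odds length of $I$. This proves $\mathcal A_\epsilon=\mathcal A_\infty$ when that length is at most $\epsilon$.

Otherwise, choose $p<r<q$ in $I$ with $\operatorname{logit}q-\operatorname{logit}p>\epsilon$. Identify Bernoulli laws with their means. The function $y\mapsto\epsilon(y-p)+\mathrm{KL}(y\|q)$ has negative derivative at $p$, so $d_\epsilon(p,q)<\mathrm{KL}(p\|q)$. Fix $y\in(p,q)$ with $\mathrm{KL}(y\|q)>d_\epsilon(p,q)$, and let
$$\lambda=(p,r,p,\dots,p),\qquad\nu=(q,r,p,\dots,p).$$
Without privacy, pull only arm 1. Recommend arm 1 if its sample mean exceeds $y$, and arm 2 otherwise. By Chernoff's bound, this attains the function $h$ with $h(\lambda)=\mathrm{KL}(y\|p)>0$, $h(\nu)=\mathrm{KL}(y\|q)$, and $h=0$ elsewhere.

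In the private game on $\{\lambda,\nu\}$, let the opponent always answer arm $a$ with $\lambda_a$. Then $\lambda$ stays alive, and $\nu$ loses at most $d_\epsilon(p,q)$ per move. Hence $V_\epsilon(h)\ge h(\nu)/d_\epsilon(p,q)>1$, and $h\notin\mathcal A_\epsilon$. ∎

## Appendix G. Proof of the Posterior Rate

Fix $\nu$ and $\zeta>0$, and write $\Gamma=\Gamma_\epsilon(\nu)$. Let $p_\lambda(o)=\mathbb P_\lambda(O=o)$ and $\bar p=\int p_\lambda\,d\Pi(\lambda)$. Then
$$\Pi(\mathrm{Alt}(\nu)\mid O)=\frac1{\bar p(O)}\int_{\mathrm{Alt}(\nu)}p_\lambda(O)\,d\Pi(\lambda).$$
The best arm is locally constant on $\mathcal M$, because $\mathcal X$ is finite. By Lemma A.1, every $\lambda\in\mathcal M$ therefore has a neighborhood $U_\lambda$, independent of $T$, on which the best arm is $a(\lambda)$ and the likelihood is at least $e^{-\zeta T}p_\lambda$. Thus
$$\int_{U_\lambda}p_{\lambda'}\,d\Pi(\lambda')\ge\Pi(U_\lambda)\,e^{-\zeta T}p_\lambda,\qquad\Pi(U_\lambda)>0.\tag{7}$$

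**No policy exceeds the rate.** Let $T_a$ be the number of pulls of arm $a$, which is a function of $O$. Choose a finite set $\mathcal W$ of positive vectors with $\sum_aw_a\le1+\zeta$, such that every probability vector is coordinatewise at most some $w\in\mathcal W$. Put $\Gamma'=(1+\zeta)\Gamma+\zeta$. For each $w\in\mathcal W$, choose $\lambda^w\in\mathrm{Alt}(\nu)$ with $\sum_aw_ad_\epsilon(\nu_a,\lambda_a^w)\le\Gamma'$, and let
$$E_w=\Big\{T_a\le w_aT\text{ for all }a,\quad p_{\lambda^w}(O)<e^{-T(\Gamma'+\zeta)}p_\nu(O)\Big\}.$$
By its definition, $\mathbb P_{\lambda^w}(E_w)\le e^{-T(\Gamma'+\zeta)}$.

The probability of $E_w$ given the table is stable, and it depends only on the first $\lfloor w_aT\rfloor$ entries of each row $a$. Apply Lemma A.3 with base instance $\lambda^w$ and the laws $\nu_a$ on those entries. If $\mathbb P_\nu(E_w)$ stayed above a positive constant along a subsequence, the lemma would give $\mathbb P_{\lambda^w}(E_w)\ge e^{-T(\Gamma'+\zeta/2)}$, a contradiction. Hence $\mathbb P_\nu(E_w)\to0$.

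So, with probability tending to one, some $w\in\mathcal W$ has $p_{\lambda^w}(O)\ge e^{-T(\Gamma'+\zeta)}p_\nu(O)$. By Markov's inequality, $\bar p(O)\le e^{\zeta T}p_\nu(O)$ also holds with probability tending to one. On these two events, (7) gives
$$\Pi(\mathrm{Alt}(\nu)\mid O)\ge e^{-T(\Gamma'+3\zeta)}\min_{w\in\mathcal W}\Pi(U_{\lambda^w}).$$
Since $\zeta$ is arbitrary, the first claim of Theorem 6.4 follows.

**One policy attains the rate.** Put $n_0=\lceil\sqrt T\rceil$. For large $T$, use two stages.

1. Pull each arm $n_0$ times, and release its histogram through $\mathrm{Noise}_\epsilon$. Call the normalized results $\hat\nu_a$, and let $\hat a$ be an arm of largest mean under $\hat\nu$. Choose a probability vector $\hat w$ maximizing
$$\Phi(w,\hat\nu)=\inf_{\lambda\in\mathcal M:\,a(\lambda)\ne\hat a}\ \sum_aw_a\,d_\epsilon(\hat\nu_a,\lambda_a).$$
2. Pull arm $a$ a further $n_a=n_0+\lfloor\hat w_a(T-2Kn_0)\rfloor$ times. Release the histogram of these new rewards through $\mathrm{Noise}_\epsilon$, and call the normalized result $Q_a$.

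Break all ties by fixed rules, and recommend $\hat a$. Given the earlier releases, each entry of the table affects only one histogram, so the policy is transcript-private.

Under $\nu$, both $\hat\nu$ and $Q=(Q_a)_a$ converge in probability to $\nu$, and $\hat a=a(\nu)$ with probability tending to one. Lemma A.2 then gives $\Phi(\hat w,Q)\to\Gamma$ in probability. When $\hat a=a(\nu)$, Lemma C.1(d) gives, uniformly over $\lambda\in\mathrm{Alt}(\nu)$,
$$p_\lambda(O)\le\mathrm{poly}(T)\exp\Big(-\sum_an_a\,d_\epsilon(Q_a,\lambda_a)\Big)\le\exp\big(-T\Phi(\hat w,Q)+O(\sqrt T)\big).$$

The output is determined by $2K$ histograms, so it takes polynomially many values. Hence $p_\nu(O)\ge e^{-\zeta T}$ with probability tending to one. On that event, (7) gives $\bar p(O)\ge\Pi(U_\nu)e^{-2\zeta T}$. Therefore
$$\Pi(\mathrm{Alt}(\nu)\mid O)\le e^{-T(\Gamma-3\zeta)}$$
with probability tending to one. Together with the first claim, this proves convergence in probability to $\Gamma$. ∎
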